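\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mmmc}{M$^3$C\xspace}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
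\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Majorization-Minimization\\ with Monte Carlo in Hyperparameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \mmmc method of Buser, Chung, D\'iaz, and Saibaba for estimating hyperparameters in linear Gaussian inverse problems. The method linearizes a log determinant and estimates the resulting trace with random vectors. Its main convergence theorem says that, for suitable sample sizes $N_t$, all accumulation points of the iterates are stationary with probability at least $1-\delta$. The original proof combines a tail bound for quadratic forms, a covering of the parameter space, a smoothness estimate, and a projected gradient argument. We give a proof of about one page that uses none of these. The random vectors affect each step only through their averaged outer product $\bW$, and Taylor's theorem shows that the sampled surrogate majorizes the objective up to a multiple of $\|\bW-\bI\|_F^2$. A variance computation and a passage to the limit finish the argument. The proof gives the conclusion with probability one, needs only $\sum_t 1/N_t<\infty$, and allows samples to be reused.
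\end{abstract}

\noindent\textbf{Key words.} hyperparameter estimation, majorization-minimization, log determinant, stochastic trace estimation, almost sure convergence

\smallskip
\noindent\textbf{MSC codes.} 65F22, 65C05, 65K05, 90C15

\section{Introduction}\label{sec:intro}
A Bayesian inverse problem asks for an unknown $\bx\in\R^n$ given indirect data $\bb\in\R^m$. Often the forward operator, the noise covariance, and the prior covariance are known only up to a vector of hyperparameters $\bth\in\Theta\subset\R^p$. In the linear Gaussian setting the model reads
\begin{equation}\label{eq:model}
\begin{aligned}
\bb&=\bA(\bth)\bx+\be, &\qquad \be\mid\bth&\sim\mathcal N(\mathbf 0,\bR(\bth)),\\
\bx\mid\bth&\sim\mathcal N(\bmu,\bQ(\bth)), & \bth&\sim\pi,
\end{aligned}
\end{equation}
with $\bx$ and $\be$ independent given $\bth$. One can estimate $\bth$ by minimizing its negative log marginal posterior $\cF$. When $m$ is large this is costly, because $\cF$ contains the log determinant of an $m\times m$ matrix that is available only through matrix-vector products.

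Buser, Chung, D\'iaz, and Saibaba~\cite{BCDS} introduced \emph{Majorization-Minimization with Monte Carlo} (\mmmc) for this problem. Step $t$ replaces the log determinant by its tangent, as in a majorization-minimization (MM) algorithm~\cite{Lange}, and estimates the trace in the tangent from $N_t$ random vectors. Their main result~\cite[Theorem~4.10, Section~4.2.3]{BCDS} gives sample sizes for which, with probability at least $1-\delta$, every accumulation point of the iterates is stationary for $\cF$.

Their proof has two parts. The first shows that the sampled surrogate is uniformly close to the exact one. It invokes a theorem of Saibaba and Ipsen~\cite{SI}, which in turn rests on a net for $\Theta$ and on the tail bound of Cortinovis and Kressner~\cite{CK}. The second part takes a union bound over the iterations, uses a lemma that the exact surrogate has a Lipschitz gradient, and compares each iterate with a projected gradient step.

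\paragraph{Our Approach and Contributions}
We compare the sampled surrogate directly with the objective, by an inequality that holds for every realization of the samples. This yields the following.
\begin{enumerate}
\item We prove the main theorem of~\cite{BCDS} from two short deterministic lemmas and the variance of an average of random signs (Sections~\ref{sub:general}--\ref{sub:main}). No concentration inequality, covering number, conditional expectation, Lipschitz constant, or projection enters the argument.
\item The same proof gives more than the original statement. The conclusion holds with probability one, the sample sizes need only satisfy $\sum_t1/N_t<\infty$, and differentiability replaces the Lipschitz hypotheses (Theorem~\ref{thm:main}).
\item The theorem of~\cite{BCDS} on general inexact MM schemes also follows from our first lemma (Section~\ref{sub:other}).
\end{enumerate}
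Sections~\ref{sec:background} and~\ref{sec:method} fix the notation and define the method, and Section~\ref{sec:conclusions} concludes.

\paragraph{Related work}
We know of no proof of the \mmmc theorem other than that in~\cite{BCDS}, but each of our ingredients has a precedent. Passing to the limit in the inequality that defines an MM step is a standard device. Lemma~\ref{lem:limit} is the argument of Razaviyayn, Hong, and Luo~\cite[Theorem~1]{RHL} with summable errors added.

The closest stochastic results concern difference-of-convex programming~\cite{NS,LLP}. There, curvature is used to absorb the error in a sampled linearization, so that only the square of the error remains. In this way Le Thi, Luu, and Pham Dinh~\cite[Theorem~2]{LLP} show that accumulation points are almost surely critical when $\sum_t1/N_t<\infty$. Lemma~\ref{lem:major} borrows that idea. Their theorem assumes convex subproblems and fresh samples, and its proof uses a martingale-type convergence theorem and conjugate duality. It does not apply as it stands to \mmmc, whose subproblems need not be convex in $\bth$. Other analyses of sampled surrogates include those of Monte Carlo EM~\cite{FM} and of stochastic MM~\cite{Mairal,LCP}.

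Trace estimation for parameter-dependent matrices is studied in~\cite{MHKL,SI}. The idea of controlling the estimator at all parameter values through the averaged outer product of the probe vectors appears in work of Lin, Padhy, Mlodozeniec, and Hern\'andez-Lobato~\cite{Lin} on Gaussian process gradients, where it is paired with concentration bounds. Our contribution is to combine this viewpoint with the curvature of the log determinant in its \emph{matrix} argument. The resulting error term does not involve the iterates, so the probability can be dealt with before the algorithm is considered.

\section{Background}\label{sec:background}
This section records the objective function and the two facts about trace estimation that we use.

\subsection{The Marginal Posterior}
Under~\eqref{eq:model}, the data given $\bth$ are Gaussian with mean $\bA(\bth)\bmu$ and covariance
\[
\bPsi(\bth)=\bA(\bth)\bQ(\bth)\bA(\bth)^\top+\bR(\bth).
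\]
Up to an additive constant, the negative log marginal posterior is therefore
\begin{equation}\label{eq:F}
\cF(\bth)=h(\bth)+\tfrac12\log\det\bPsi(\bth),
\end{equation}
where
\[
h(\bth)=-\log\pi(\bth)+\tfrac12\bigl(\bA(\bth)\bmu-\bb\bigr)^\top\bPsi(\bth)^{-1}\bigl(\bA(\bth)\bmu-\bb\bigr).
\]
A point $\bth^*\in\Theta$ is \emph{(first-order) stationary} for a function $f$ over $\Theta$ if
\[
\langle\nabla f(\bth^*),\bth-\bth^*\rangle\ge0\qquad\text{for all }\bth\in\Theta .
\]

\subsection{Trace Estimation in Matrix Form}
Let $\bw_1,\dots,\bw_N\in\{\pm1\}^m$ be independent Rademacher vectors, so that all their entries are independent uniform signs. For any $\bB\in\R^{m\times m}$, symmetric or not, Hutchinson's estimator~\cite{Hutchinson} of $\trace(\bB)$ is
\begin{equation}\label{eq:hutch}
\frac1N\sum_{i=1}^N\bw_i^\top\bB\bw_i=\trace(\bW\bB),
\qquad\text{where}\quad \bW=\frac1N\sum_{i=1}^N\bw_i\bw_i^\top .
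\end{equation}
The diagonal entries of $\bW$ equal $1$. Each off-diagonal entry is an average of $N$ independent uniform signs, and so has second moment $1/N$. Hence
\begin{equation}\label{eq:variance}
\E\,\|\bW-\bI\|_F^2=\frac{m(m-1)}{N}.
\end{equation}

\section{Majorization-Minimization with a Sampled Trace}\label{sec:method}
We now state the iteration of~\cite[Section~3.2]{BCDS} and rewrite it by means of~\eqref{eq:hutch}.

\subsection{The \texorpdfstring{\mmmc}{M3C} Iteration}
Fix $\bth_0\in\Theta$ and positive integers $N_0,N_1,\dots$. At step $t$, take $N_t$ independent Rademacher vectors $\bw_{t,1},\dots,\bw_{t,N_t}$ and choose
\begin{equation}\label{eq:m3c}
\bth_{t+1}\in\argmin_{\bth\in\Theta}\Bigl\{h(\bth)+\frac1{2N_t}\sum_{i=1}^{N_t}\bw_{t,i}^\top\bPsi(\bth_t)^{-1}\bPsi(\bth)\,\bw_{t,i}\Bigr\}.
\end{equation}
We assume nothing about the dependence between different steps. The vectors may be drawn afresh, or they may be the first $N_t$ terms of a single sequence.

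\subsection{A Family of Surrogates}
For $\bW\in\R^{m\times m}$ and $\bth,\bth'\in\Theta$, define
\begin{equation}\label{eq:G}
\cG_{\bW}(\bth\mid\bth')=h(\bth)+\tfrac12\log\det\bPsi(\bth')
+\tfrac12\trace\bigl[\bW\,\bPsi(\bth')^{-1}\bigl(\bPsi(\bth)-\bPsi(\bth')\bigr)\bigr].
\end{equation}
The choice $\bW=\bI$ gives the exact MM surrogate. For every $\bW$,
\begin{equation}\label{eq:touch}
\cG_{\bW}(\bth'\mid\bth')=\cF(\bth').
\end{equation}
Let $\bW_t=N_t^{-1}\sum_i\bw_{t,i}\bw_{t,i}^\top$. By~\eqref{eq:hutch}, the function in braces in~\eqref{eq:m3c} differs from $\cG_{\bW_t}(\bth\mid\bth_t)$ by a term that does not depend on $\bth$. Thus the iteration is
\begin{equation}\label{eq:step}
\bth_{t+1}\in\argmin_{\bth\in\Theta}\cG_{\bW_t}(\bth\mid\bth_t).
\end{equation}

\section{Analysis}\label{sec:analysis}
Section~\ref{sub:general} treats MM steps with summable errors in general. Section~\ref{sub:surrogate} bounds the error of an \mmmc step, and Section~\ref{sub:main} combines the two to prove the main result. We work under the following assumptions, which are implied by those of~\cite{BCDS}.

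\begin{assumption}[Parameter space]\label{ass:theta}
The set $\Theta\subset\R^p$ is compact and convex.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
The maps $\bPsi(\bth)$, $\bA(\bth)\bmu$, and $\log\pi(\bth)$ are differentiable on $\Theta$. For some $0<\alpha\le\beta$ and all $\bth\in\Theta$, the eigenvalues of the symmetric matrix $\bPsi(\bth)$ lie in $[\alpha,\beta]$. We write $\kappa=\beta/\alpha$.
\end{assumption}

The functions $h$, $\cF$, and $\cG_{\bW}(\cdot\mid\bth')$ are then differentiable, hence continuous, and the minimum in~\eqref{eq:step} is attained. Jacobi's formula $\partial_j\log\det\bPsi=\trace(\bPsi^{-1}\partial_j\bPsi)$ gives
\begin{equation}\label{eq:tangent}
\nabla_1\cG_{\bI}(\bth'\mid\bth')=\nabla\cF(\bth'),
\end{equation}
where $\nabla_1$ is the gradient in the first argument.

\subsection{The General Case}\label{sub:general}

\begin{lemma}[Limits of inexact MM steps]\label{lem:limit}
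Let $f$ be differentiable on a convex set $\Theta$. Suppose that points $\bth_t\in\Theta$, functions $g_t:\Theta\to\R$, and numbers $\eta_t\ge0$ with $\sum_t\eta_t<\infty$ satisfy $g_t(\bth_t)=f(\bth_t)$ and
\begin{equation}\label{eq:descent}
f(\bth_{t+1})\le g_t(\bth)+\eta_t\qquad\text{for all }\bth\in\Theta,\ t\ge0 .
\end{equation}
Suppose that, along a subsequence, $\bth_{t_k}\to\bth^*\in\Theta$ and $g_{t_k}\to g$ pointwise, where $g$ has the same value and gradient as $f$ at $\bth^*$. Then $f(\bth_t)\to f(\bth^*)$, and $\bth^*$ is stationary for $f$ over $\Theta$.
\end{lemma}

\begin{proof}
Taking $\bth=\bth_t$ in~\eqref{eq:descent} shows that $f(\bth_t)+\sum_{s\ge t}\eta_s$ is nonincreasing in $t$. It tends to $f(\bth^*)$ along the subsequence, and hence along the whole sequence. So $f(\bth_t)\to f(\bth^*)$.

Now fix $\bth\in\Theta$ and let $t=t_k\to\infty$ in~\eqref{eq:descent}. This gives $g(\bth^*)=f(\bth^*)\le g(\bth)$, so $\bth^*$ minimizes $g$ over $\Theta$. Since $\Theta$ is convex,
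\[
\langle\nabla f(\bth^*),\bth-\bth^*\rangle
=\lim_{\tau\downarrow0}\frac{g(\bth^*+\tau(\bth-\bth^*))-g(\bth^*)}{\tau}\ge0 .\qedhere
\]
\end{proof}

\subsection{Majorization by the Sampled Surrogate}\label{sub:surrogate}
When $\bW\ne\bI$, the surrogate $\cG_{\bW}$ may fall below $\cF$. The next lemma bounds the shortfall in terms of $\bW$ alone.

\begin{lemma}[Approximate majorization]\label{lem:major}
Under Assumption~\ref{ass:reg}, for all $\bW\in\R^{m\times m}$ and $\bth,\bth'\in\Theta$,
\[
\cF(\bth)\le\cG_{\bW}(\bth\mid\bth')+\frac{\kappa^2}{4}\,\|\bW-\bI\|_F^2 .
\]
\end{lemma}

\begin{proof}
Put $\bX=\bPsi(\bth')$, $\bD=\bPsi(\bth)-\bX$, and $\phi(s)=\log\det(\bX+s\bD)$ for $s\in[0,1]$. The matrix $\bX+s\bD$ is a convex combination of $\bPsi(\bth')$ and $\bPsi(\bth)$, so its eigenvalues $\lambda_j$ lie in $[\alpha,\beta]$. Let $d_{jk}$ be the entries of $\bD$ in a corresponding orthonormal eigenbasis. Then $\phi'(0)=\trace(\bX^{-1}\bD)$ and
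\[
\phi''(s)=-\trace\Bigl[\bigl((\bX+s\bD)^{-1}\bD\bigr)^2\Bigr]
=-\sum_{j,k}\frac{d_{jk}^2}{\lambda_j\lambda_k}\le-\frac{\|\bD\|_F^2}{\beta^2}.
\]
By Taylor's theorem, the Cauchy--Schwarz inequality, and $\|\bX^{-1}\bD\|_F\le\|\bD\|_F/\alpha$,
\begin{align*}
2\bigl(\cF(\bth)-\cG_{\bW}(\bth\mid\bth')\bigr)
&=\phi(1)-\phi(0)-\phi'(0)+\trace\bigl[(\bI-\bW)\bX^{-1}\bD\bigr]\\
&\le-\frac{\|\bD\|_F^2}{2\beta^2}+\frac{\|\bW-\bI\|_F\,\|\bD\|_F}{\alpha}.
\end{align*}
The right side is a quadratic in $\|\bD\|_F$ with maximum $\frac{\kappa^2}{2}\|\bW-\bI\|_F^2$.
\end{proof}

\subsection{Convergence of the \texorpdfstring{\mmmc}{M3C} Method}\label{sub:main}

\begin{theorem}[Almost sure stationarity]\label{thm:main}
Let Assumptions~\ref{ass:theta} and~\ref{ass:reg} hold, and suppose that $\sum_t1/N_t<\infty$. Then, with probability one, the values $\cF(\bth_t)$ converge and every accumulation point of the \mmmc iterates~\eqref{eq:m3c} is stationary for $\cF$ over $\Theta$.
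\end{theorem}

\begin{proof}
Put $\eta_t=\frac{\kappa^2}{4}\|\bW_t-\bI\|_F^2$. By~\eqref{eq:variance} and monotone convergence, $\E\sum_t\eta_t<\infty$. So with probability one $\sum_t\eta_t<\infty$, and in particular $\bW_t\to\bI$. Fix such an outcome. Lemma~\ref{lem:major} and~\eqref{eq:step} give, for all $\bth\in\Theta$,
\[
\cF(\bth_{t+1})\le\cG_{\bW_t}(\bth_{t+1}\mid\bth_t)+\eta_t\le\cG_{\bW_t}(\bth\mid\bth_t)+\eta_t .
\]
Let $\bth^*=\lim_k\bth_{t_k}$ be any accumulation point. By compactness one exists, and it lies in $\Theta$. The expression~\eqref{eq:G} is continuous in $(\bW,\bth')$, so $\cG_{\bW_{t_k}}(\cdot\mid\bth_{t_k})\to\cG_{\bI}(\cdot\mid\bth^*)$ pointwise. In view of~\eqref{eq:touch} and~\eqref{eq:tangent}, Lemma~\ref{lem:limit} applies with $f=\cF$, $g_t=\cG_{\bW_t}(\cdot\mid\bth_t)$, and $g=\cG_{\bI}(\cdot\mid\bth^*)$.
\end{proof}

The main theorem of~\cite{BCDS} is a special case. We state it with its original hypotheses.

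\begin{corollary}[{\cite[Theorem~4.10]{BCDS}}]\label{cor:BCDS}
Let $\Theta\subset\R^p$ be compact, convex, and contained in a ball of radius $r$. On $\Theta$, let $\bPsi$ be $L_\Psi$-Lipschitz in the spectral norm with $\alpha\bI\preceq\bPsi(\bth)\preceq\beta\bI$, where $0<\alpha\le\beta$, and let $\bPsi(\bth)$, $\bA(\bth)\bmu$, and $\log\pi(\bth)$ have Lipschitz gradients. Let $\varepsilon_t,\delta_t>0$ satisfy $\sum_t\varepsilon_t<\infty$ and $\sum_t\delta_t=\delta<1$. Set
\[
\gamma_t=\max\Bigl\{\Bigl(\frac{12rmL_\Psi}{\varepsilon_t\alpha}\Bigr)^{p},1\Bigr\},
\qquad
\varsigma_\xi=\frac1\alpha\max_{\bth\in\Theta}\|\bPsi(\bth)\|_\xi\quad(\xi\in\{2,F\}),
\]
and suppose that
\begin{equation}\label{eq:schedule}
N_t\ge\frac{16(2\varsigma_F^2+\varepsilon_t\varsigma_2)}{\varepsilon_t^2}\,\ln\frac{2\gamma_t}{\delta_t}
\qquad\text{for all }t\ge0 .
\end{equation}
Then every accumulation point of the \mmmc iterates is stationary for $\cF$ over $\Theta$ with probability at least $1-\delta$, and in fact with probability one.
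\end{corollary}

\begin{proof}
Assumptions~\ref{ass:theta} and~\ref{ass:reg} hold. Since $\varsigma_F\ge1$, $\gamma_t\ge1$, and $\delta_t<1$, condition~\eqref{eq:schedule} gives $N_t\ge(32\ln2)\,\varepsilon_t^{-2}\ge\varepsilon_t^{-2}$. Thus $\sum_t1/N_t\le\sum_t\varepsilon_t^2<\infty$, and Theorem~\ref{thm:main} applies.
\end{proof}

Condition~\eqref{eq:schedule} forces $\sum_tN_t^{-1/2}<\infty$. For $N_t=\lceil(t+1)^a\rceil$ it therefore requires $a>2$, whereas Theorem~\ref{thm:main} allows every $a>1$. Also, the event $\sum_t\|\bW_t-\bI\|_F^2<\infty$ depends only on the random vectors. On this one event the conclusion holds for all data, all starting points, and all choices of minimizer in~\eqref{eq:m3c}, so no measurable selection is needed.

The longer proof in~\cite{BCDS} does supply an intermediate estimate that ours does not: under~\eqref{eq:schedule}, step $t$ minimizes the exact surrogate to within $\varepsilon_t$ with probability at least $1-\delta_t$. That estimate is informative about a single step, but it is not part of the convergence theorem and is not needed to prove it.

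\subsection{Other Surrogates}\label{sub:other}
The proof of the main result is complete. We add that Lemma~\ref{lem:limit} also gives the general theorem of~\cite[Section~4.2.1]{BCDS}, in which uniform accuracy of the surrogate is a hypothesis.

\begin{corollary}[{\cite[Theorem~4.7]{BCDS}}]\label{cor:general}
Let $\Theta$ be compact and convex, and let $f$ be continuously differentiable near $\Theta$. For each $\bth'\in\Theta$, let $u(\cdot\mid\bth')$ majorize $f$ on $\Theta$, have the same value and gradient as $f$ at $\bth'$, and have an $L$-Lipschitz gradient. Let $\bth_0\in\Theta$, and let $\bth_{t+1}$ minimize over $\Theta$ a random function $\widehat u_t$ with
\[
\mathbb P\Bigl(\sup_{\bth\in\Theta}\bigl|\widehat u_t(\bth)-u(\bth\mid\bth_t)\bigr|\le\frac{\varepsilon_t}{2}\Bigm|\bth_t\Bigr)\ge1-\delta_t ,
\]
where $\varepsilon_t,\delta_t>0$, $\sum_t\varepsilon_t<\infty$, and $\sum_t\delta_t\le\delta<1$. Then, with probability at least $1-\delta$, every accumulation point of $\{\bth_t\}$ is stationary for $f$ over $\Theta$.
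\end{corollary}

\begin{proof}
Taking expectations and then a union bound, all the accuracy bounds hold together with probability at least $1-\delta$. Integrating the Lipschitz gradient along a segment gives
\[
u(\bth\mid\bth')\le q(\bth\mid\bth'):=f(\bth')+\langle\nabla f(\bth'),\bth-\bth'\rangle+\tfrac L2\|\bth-\bth'\|_2^2 .
\]
When the accuracy bounds hold, we therefore have, for all $\bth\in\Theta$,
\[
f(\bth_{t+1})\le u(\bth_{t+1}\mid\bth_t)
\le\widehat u_t(\bth_{t+1})+\tfrac{\varepsilon_t}{2}
\le\widehat u_t(\bth)+\tfrac{\varepsilon_t}{2}
\le q(\bth\mid\bth_t)+\varepsilon_t .
\]
The function $q$ is continuous in $\bth'$. So Lemma~\ref{lem:limit} applies at each accumulation point $\bth^*$, with $g_t=q(\cdot\mid\bth_t)$, $g=q(\cdot\mid\bth^*)$, and $\eta_t=\varepsilon_t$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have given an elementary proof of the convergence theorem for \mmmc. The sampled surrogate agrees with the objective at the current iterate, and it majorizes the objective up to an error that depends only on the random vectors and has mean $O(1/N_t)$. When these means are summable, the classical MM limit argument applies to almost every realization. This recovers the main theorem of~\cite{BCDS} with probability one and under weaker hypotheses. As in~\cite{BCDS}, the result concerns accumulation points and growing sample sizes. It does not assert that the iterates themselves converge, and it does not cover a fixed sample size.

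\begin{thebibliography}{99}

\bibitem{BCDS}
E.~Buser, J.~Chung, H.~D\'iaz, and A.~K. Saibaba.
A majorization-minimization with Monte Carlo approach for hyperparameter estimation.
arXiv:2605.13620, 2026.

\bibitem{CK}
A.~Cortinovis and D.~Kressner.
On randomized trace estimates for indefinite matrices with an application to determinants.
\emph{Found. Comput. Math.}, 22:875--903, 2022.

\bibitem{FM}
G.~Fort and E.~Moulines.
Convergence of the Monte Carlo expectation maximization for curved exponential families.
\emph{Ann. Statist.}, 31(4):1220--1259, 2003.

\bibitem{Hutchinson}
M.~F. Hutchinson.
A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines.
\emph{Comm. Statist. Simulation Comput.}, 18(3):1059--1076, 1989.

\bibitem{Lange}
K.~Lange.
\emph{MM Optimization Algorithms}.
SIAM, Philadelphia, 2016.

\bibitem{LLP}
H.~A. Le~Thi, H.~P.~H. Luu, and T.~Pham~Dinh.
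Online stochastic DCA with applications to principal component analysis.
arXiv:2108.02300, 2021.

\bibitem{Lin}
J.~A. Lin, S.~Padhy, B.~Mlodozeniec, and J.~M. Hern\'andez-Lobato.
Warm start marginal likelihood optimisation for iterative Gaussian processes.
arXiv:2405.18328, 2024.

\bibitem{LCP}
J.~Liu, Y.~Cui, and J.-S. Pang.
Solving nonsmooth nonconvex compound stochastic programs with applications to risk measure minimization.
arXiv:2004.14342, 2020.

\bibitem{Mairal}
J.~Mairal.
Stochastic majorization-minimization algorithms for large-scale optimization.
arXiv:1306.4650, 2013.

\bibitem{MHKL}
F.~Matti, H.~He, D.~Kressner, and H.~Y. Lam.
Stochastic trace estimation for parameter-dependent matrices applied to spectral density approximation.
arXiv:2502.18626, 2025.

\bibitem{NS}
A.~Nitanda and T.~Suzuki.
Stochastic difference of convex algorithm and its application to training deep Boltzmann machines.
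In \emph{Proceedings of AISTATS}, PMLR 54, pages 470--478, 2017.

\bibitem{RHL}
M.~Razaviyayn, M.~Hong, and Z.-Q. Luo.
A unified convergence analysis of block successive minimization methods for nonsmooth optimization.
\emph{SIAM J. Optim.}, 23(2):1126--1153, 2013.

\bibitem{SI}
A.~K. Saibaba and I.~C.~F. Ipsen.
Stochastic trace optimization of parameter dependent matrices based on statistical learning theory.
arXiv:2508.05764, 2025.

\end{thebibliography}
\end{document}
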